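# The Best Possible Rate of β-Cone Path Following for Analytic Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Yan trace the combined homotopy path of a variational inequality inside a β-cone neighborhood, and obtain global linear convergence when an inverse Jacobian is uniformly bounded there. We determine the best rate that the neighborhood permits without this bound. Consider a solvable, strictly feasible, monotone problem with real analytic data, and trajectories that stay in the cone and move at each step within an affine subspace of dimension $d$. We prove that $O(\epsilon^{-1/(2d+2)})$ steps suffice to reduce the homotopy parameter to $\epsilon$, and that for every $d$ no smaller exponent is valid for all such problems. One problem in two variables needs $\Theta(\epsilon^{-1/4})$ line segments. The exponent cannot be lowered for affine mappings with convex quadratic constraints, nor for convex polynomial programs with three linear constraints. In contrast, $O(\log(1/\epsilon))$ segments suffice for every solvable, strictly feasible, convex quadratically constrained quadratic program. Constants depend on the problem, and the upper bounds assert the existence of trajectories rather than give algorithms.

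**Mathematics Subject Classifications:** 90C33, 90C51, 90C60, 65H20

**Keywords:** variational inequality problems, combined homotopy, β-cone neighborhood, straight line complexity, lower bounds

## 1 Introduction

Let $X=\{x\in R^n: g(x)\le 0\}$, where $g=(g_1,\dots,g_m)^T$ has convex components. The variational inequality problem VI$(X,F)$ asks for $x^*\in X$ with
$$(x-x^*)^TF(x^*)\ge 0\quad\text{for all }x\in X.$$
Write $X^0=\{x:g(x)<0\}$, $w=(x,y)$, $Y=\mathrm{diag}(y)$ and $L(w)=F(x)+\nabla g(x)y$. Fix $w^{(0)}\in X^0\times R^m_{++}$ and put $\omega=-Y^{(0)}g(x^{(0)})>0$.

In 1999, Lin and Li [7] treated this problem with the combined homotopy
$$H(w,\mu)=\begin{pmatrix}H_1\\ H_2\end{pmatrix}=\begin{pmatrix}(1-\mu)L(w)+\mu(x-x^{(0)})\\ Yg(x)+\mu\omega\end{pmatrix}=0. \tag{1}$$
In 2010, Fan and Yan [5] followed its solution path by damped Newton steps subject to $\|H\|\le\beta\mu$. They showed that $\mu$ decreases linearly if the Jacobian of $(w,\mu)\mapsto(H,\mu)$ has a uniformly bounded inverse on this cone. That hypothesis rules out a limit at which strict complementarity fails. One may hope to remove it by choosing better directions, by using higher-order arcs, or by searching over several directions at once.

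In this paper we show that the cone itself prevents this. We count the steps of the best trajectory in the cone, when a step may be any arc in a $d$-dimensional affine subspace. Table 1 lists the results for solvable, strictly feasible problems. The *exponent* of a class is the infimum of those $p$ for which every problem in the class admits $O(\epsilon^{-p})$ steps.

**Table 1: Steps needed to reach $\mu\le\epsilon$**

| $F$ | $g_i$ | result |
|---|---|---|
| analytic, monotone near $X$ | analytic, convex | exponent $1/(2d+2)$, attained for $d=1$ |
| affine, monotone | convex quadratic | exponent $1/(2d+2)$ |
| gradient of a polynomial convex near $X$ | affine | exponent $1/(2d+2)$ |
| gradient of a convex quadratic | convex quadratic | $O(\log(1/\epsilon))$ segments |

The closest earlier lower bound is that of Allamigeon, Benchimol, Gaubert and Joswig [1], who counted segments in a neighborhood of the central path. This count was developed into straight line complexity in [2]. It concerns families of linear programs of growing dimension, while our bounds grow as a power of $1/\epsilon$ on one fixed problem. Monteiro and Wright [12] showed that degeneracy prevents superlinear convergence of a class of interior point methods for monotone linear complementarity problems. Here even linear convergence is lost. Residuals bounded by a multiple of $\mu$ are also used by Ralph and Wright [13]. Piecewise linear approximation of regularization paths is studied in [8, 10], with different error criteria.

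Several tools are borrowed. The averaging argument of Lemma 2 goes back to Minty [11]. Curve selection and fractional power series were applied to central paths in [3, 6]. Theorem 2 starts from facial reduction [4]. The exponents $2^{-k}$ in its proof, and the chain of squares in Example 4.2, come from the theory of error bounds [15, 16].

Section 2 defines the trajectories and collects properties of the homotopy path. Section 3 proves the upper bounds, and Section 4 gives the examples and the lower bounds.

## 2 Trajectories in the β-cone

The following assumption is in force throughout.

**Assumption 1** *The $g_i$ are convex and real analytic on $R^n$, and $X^0\neq\emptyset$. The mapping $F$ is monotone and real analytic on an open convex set $D\supset X$. The problem VI$(X,F)$ has a solution.*

As in [5], let $0<\beta<\min_i\omega_i$. Put
$$\mathcal N(\beta)=\{(w,\mu)\in X^0\times R^m_{++}\times(0,1]:\ \|H(w,\mu)\|\le\beta\mu\}.$$
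The residual inequality gives
$$(\omega_i-\beta)\mu\le -y_ig_i(x)\le(\omega_i+\beta)\mu . \tag{2}$$
By itself, (2) also allows $y_i<0<g_i(x)$, so we have included the signs in the definition. Along a continuous curve that starts in $\mathcal N(\beta)$ and satisfies the residual inequality with $\mu>0$, the signs cannot change.

**Definition 1** *A $d$-step is a continuous arc in $\mathcal N(\beta)$ that lies in an affine subspace of dimension at most $d$. We denote by $N_d(\epsilon)$ the least number of consecutive $d$-steps leading from $(w^{(0)},1)$ to a point with $\mu\le\epsilon$.*

**Remark 1** Line segments are $1$-steps and elliptic arcs are $2$-steps. Polynomial arcs of degree $d$ in any parameter are $d$-steps, as are arbitrary continuous motions in the span of $d$ search directions. We place no restriction on how a step is computed.

The symbols $O$, $o$ and $\asymp$ refer to $\mu\to0$ or $\epsilon\to0$. Constants may depend on the problem, $w^{(0)}$, $\beta$ and $d$.

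**Lemma 1**

(i) *For $0<\mu<1$, the mapping $H(\cdot,\mu)$ is a diffeomorphism from $X^0\times R^m_{++}$ onto $\{(r,p):p<\mu\omega\}$. Equation (1) defines an analytic path $w(\mu)$, $0<\mu\le1$, with $w(1)=w^{(0)}$.*

(ii) *The part of $\mathcal N(\beta)$ with $\mu\le1/2$ is bounded, and $L(w)=O(\mu)$ on it.*

(iii) *For some even integer $q>0$, the function $t\mapsto w(t^q)$, $t>0$, extends analytically to $t=0$. Its value $w^*=(x^*,y^*)$ there is a KKT pair.*

**Proof.** (i) Eliminating $y$ from $H=(r,p)$ gives
$$(1-\mu)(F+\nabla B)(x)+\mu(x-x^{(0)})=r,\qquad B=-\sum_i(\mu\omega_i-p_i)\log(-g_i).$$
Let $N_X$ be the normal cone mapping. The operator $F+N_X$ is maximal monotone. So is $F+N_X+\partial B$, since the domain $X^0$ of $\partial B$ is interior to $X$ [14]. By Minty's theorem [11], adding a positive multiple of the identity makes the equation uniquely solvable for every $r$.

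The Schur complement of $\mathrm{diag}(g)$ in $H'_w$ is
$$(1-\mu)\Big(F'+\sum_i y_i\nabla^2g_i+\sum_i\frac{y_i}{|g_i|}\nabla g_i\nabla g_i^T\Big)+\mu I .$$
Its symmetric part is positive definite for $0<\mu\le1$. The implicit function theorem gives the remaining assertions.

(ii) Let $\bar x$ be a solution. Monotonicity, convexity and (2) give
$$(x-\bar x)^TL(w)\ge (x-\bar x)^TF(\bar x)+y^T(g(x)-g(\bar x))\ge -C\mu .$$
Multiplying $H_1$ by $x-\bar x$, we get $(x-\bar x)^T(x-x^{(0)})\le\beta\|x-\bar x\|+C$. Thus $x$ is bounded, and $L=O(\mu)$ by (1). The inequality
$$(x-x^{(0)})^TL(w)\ge (x-x^{(0)})^TF(x)+y^Tg(x)-y^Tg(x^{(0)})$$
then bounds $y$.

(iii) The graph of the path is semianalytic in $D\times R^{m+1}$, and by (ii) it has an accumulation point with $\mu=0$. The curve selection lemma [9] states that every point in the closure of a semianalytic set is the value at $t=0$ of an analytic curve that lies in the set for small $t>0$. After an analytic substitution, the $\mu$-component of this curve is $t^q$ with $q$ even. The KKT conditions follow by letting $\mu\to0$ in (1). ∎

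## 3 Attainable rates of convergence

We first estimate the residual at averages of points of the path.

**Lemma 2** *If $\bar w=(\bar x,\bar y)$ is a convex combination of points $w(\mu_j)$ with $0<\mu_j\le2\mu$, then*
$$L(\bar w)=O(\mu^{1/2}),\qquad \bar y_ig_i(\bar x)=O(\mu)\quad(1\le i\le m).$$

**Proof.** The mapping $T(w)=(L(w),-g(x))$ is monotone on $D\times R^m_+$. Write $w_j=w(\mu_j)=(x_j,y_j)$. For $w$ in a fixed bounded subset of $D\times R^m_+$,
$$T(w)^T(w-w_j)\ge L(w_j)^T(x-x_j)-g(x_j)^Ty+g(x_j)^Ty_j\ge-C\mu .$$
Averaging over $j$ gives $T(w)^T(w-\bar w)\ge-C\mu$.

The choice $w=(\bar x,0)$ yields $\bar y^Tg(\bar x)\ge-C\mu$. Every term of this sum is nonpositive, which proves the second estimate.

Next take $w=(\bar x-\kappa L(\bar w),\bar y)$. Since $L$ is Lipschitz near $w^*$, a sufficiently small fixed $\kappa>0$ ensures $L(w)^TL(\bar w)\ge\frac12\|L(\bar w)\|^2$. Hence $\frac\kappa2\|L(\bar w)\|^2\le C\mu$. ∎

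Interpolation of degree greater than one uses negative weights. Analyticity allows us to carry Lemma 2 over to them.

**Theorem 1** *Under Assumption 1, $N_d(\epsilon)=O(\epsilon^{-1/(2d+2)})$ for every $d\ge1$. The steps can be taken to be polynomials of degree at most $d$ in $\mu$.*

**Proof.** Let $\ell_0,\dots,\ell_d$ be the Lagrange basis for the nodes $0,1/d,\dots,1$. In the hyperplane $\sum_j\pi_j=1$, choose a relatively open ball $\Pi$ containing the unit simplex and all vectors $(\ell_j(\tau))_j$ with $0\le\tau\le1$. For $\sigma\in(1/4,2)^{d+1}$ and $\pi\in\Pi$, define
$$\Phi(t,\sigma,\pi)=H\Big(\sum_j\pi_jw(\sigma_jt^q),\ \sum_j\pi_j\sigma_jt^q\Big).$$
By Lemma 1(iii), $\Phi$ extends to a function analytic in all its variables for $|t|$ small.

When $\pi$ is in the simplex, Lemma 2 shows that the two blocks of $\Phi$ are $O(t^{q/2})$ and $O(t^q)$. Their Taylor coefficients in $t$ of lower order therefore vanish on the simplex. These coefficients are analytic in $\pi$, so they vanish on all of $\Pi$. Thus
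$$\Phi=(t^{q/2}\Psi_1,\ t^q\Psi_2)$$
with $\Psi=(\Psi_1,\Psi_2)$ analytic.

Substitute $\sigma_j=1-\theta j/d$ and $\pi_j=\ell_j(\tau)$, and put $\mu=t^q$. As $\tau$ runs over $[0,1]$, the argument of $H$ traces the polynomial arc that interpolates the path at $d+1$ equally spaced points of $[(1-\theta)\mu,\mu]$. Now $\Psi$ is analytic in $(t,\theta,\tau)$ near a compact box $[0,t_1]\times[0,1/2]\times[0,1]$.

For fixed $t>0$, the interpolation error is $O(\theta^{d+1})$ as $\theta\to0$. Hence the $\theta$-derivatives of $\Psi$ of orders $0,\dots,d$ vanish at $\theta=0$. The derivative of order $d+1$ is bounded on the box. By Taylor's formula, along the whole arc,
$$\|H_1\|\le C\theta^{d+1}\mu^{1/2},\qquad \|H_2\|\le C\theta^{d+1}\mu . \tag{3}$$

Let $p=1/(2d+2)$ and $\theta=c\mu^p$ with $c>0$ small. Then $\|H\|\le\beta\mu/2\le\beta(1-\theta)\mu$, so the arc lies in $\mathcal N(\beta)$. Since $(1-\theta)^{-p}\ge1+p\theta$, each such step increases $\mu^{-p}$ by at least $pc$. Thus $O(\epsilon^{-p})$ steps lead from $\mu=t_1^q$ to $\mu\le\epsilon$. The compact initial part of the path can be replaced by finitely many chords. ∎

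**Remark 2** Suppose the cone is widened to $\|H_1\|\le\beta\sqrt\mu$, $\|H_2\|\le\beta\mu$. Then (2) still holds, and (3) permits a constant $\theta$. So $O(\log(1/\epsilon))$ chords suffice under Assumption 1. The lower bounds of Section 4 are therefore due to the tolerance imposed on $H_1$.

For quadratic programs the original cone is wide enough, however degenerate the problem is.

**Theorem 2** *Suppose, in addition to Assumption 1, that $F$ is the gradient of a convex quadratic function and that every $g_i$ is a polynomial of degree at most two. Then $N_1(\epsilon)=O(\log(1/\epsilon))$.*

**Proof.** We construct a family of points of the cone that is affine in each of its parameters separately, and then change one parameter at a time.

Translate so that $x^*=0$. Write $F=\nabla g_0$ with $g_0(0)=0$, put $y_0=1$, and let $\nabla g_i(x)=b_i+Q_ix$ for $0\le i\le m$. Let $I=\{i\ge0:g_i(0)=0\}$. In Steps 1 and 2, $(x,y)$ denotes $w(\mu)$. Then
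$$L=\sum_{i=0}^m y_i(b_i+Q_ix)=\mu x^{(0)}+o(\mu), \tag{4}$$
and for $i\notin I$ we have $y_i/\mu\to\hat y_i:=\omega_i/|g_i(0)|$.

Multiplying (4) by $x$ gives $g_0(x)+\frac12\sum_{i\in I}y_ix^TQ_ix=O(\mu)$. Since $0$ minimizes $g_0$ on $X$, it follows that
$$0\le g_0(x)=O(\mu),\qquad y_iQ_ix=O((\mu y_i)^{1/2})\quad(i\in I). \tag{5}$$

*Step 1: orders of magnitude.* Start with $I_{-1}=\emptyset$ and $U_{-1}=V_{-1}=\{0\}$. For $k\ge0$, let $I_k$ be the union of the supports of all $\nu\in R^I_+$ with $\sum_i\nu_ib_i\in V_{k-1}$, and put
$$U_k=V_{k-1}+\mathrm{span}\{b_i:i\in I_k\},\qquad V_k=U_k+\sum_{i\in I_k}\mathrm{range}\,Q_i .$$
The sets $I_k$ increase, and $0\in I_0$ by the KKT conditions. Let $J_k=I_k\setminus I_{k-1}$ and $e_k=2^{-k}$, and write $P_U$ for the orthogonal projection onto $U$. We claim that
$$y_i=O(\mu^{1-e_k})\ \ (i\in I\setminus I_{k-1}),\qquad P_{U_k}x=O(\mu^{e_k}),\qquad P_{V_k}x=O(\mu^{e_{k+1}}). \tag{6}$$

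The first estimate holds for $k=0$. Assume it for $k$. Tucker's theorem of the alternative gives $h\perp V_{k-1}$ with $b_i^Th=0$ on $I_k$ and $b_i^Th>0$ on $I\setminus I_k$. Multiply (4) by $h$. The terms with $i\in I_{k-1}$ vanish, and (5) gives
$$\sum_{i\in I\setminus I_k}y_i\,(b_i^Th+o(1))=-\sum_{i\in J_k}y_ih^TQ_ix+O(\mu)=O(\mu^{1-e_{k+1}}).$$
This is the first estimate for $k+1$. If $J_k$ is empty, the same equation gives $y_i=O(\mu)$ on $I\setminus I_k$. That is impossible for an index with $g_i(x)\to0$, because $y_ig_i=-\mu\omega_i$. Hence $I_K=I$ for some $K$, and then $U_{K+1}=V_K$.

We also prove the other two estimates by induction. Choose $\nu\ge0$ with support $I_k$ and $\sum_i\nu_ib_i\in V_{k-1}$. Then
$$\sum_i\nu_i\big(\tfrac12x^TQ_ix-g_i(x)\big)=-\sum_i\nu_ib_i^Tx=O(\mu^{e_k}).$$
Every $g_i(x)$ is at most $C\mu$. So for $i\in I_k$ the numbers $x^TQ_ix$, $g_i(x)$ and $b_i^Tx$ are all $O(\mu^{e_k})$, and $Q_ix=O(\mu^{e_{k+1}})$. This proves (6).

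*Step 2: leading coefficients.* By (6) and Lemma 1(iii), the limits
$$\xi_k=\lim\mu^{-e_k}P_{U_k}x\quad(0\le k\le K+1),\qquad \hat y_i=\lim\mu^{e_k-1}y_i\quad(i\in J_k)$$
exist, and $\xi_k\perp U_{k-1}$. From $y_ig_i=-\mu\omega_i$ we obtain
$$\hat y_i\big(b_i^T\xi_k+\tfrac12\xi_{k+1}^TQ_i\xi_{k+1}\big)=-\omega_i\qquad(i\in J_k,\ i\ne0). \tag{7}$$
In particular, all $\hat y_i$ are positive.

Put $S_k=\sum_{i\in J_k}\hat y_iQ_i$ and $S_{-1}=0$. Project (4) onto $U_{k-1}^\perp$, divide by $\mu^{1-e_k}$ and let $\mu\to0$. This gives
$$r_k:=\sum_{i\in J_k}\hat y_ib_i+S_{k-1}\xi_k\in U_{k-1}\qquad(0\le k\le K+1).$$
Projecting onto $V_K^\perp$ and dividing by $\mu$ gives
$$r_\infty:=\sum_{i\notin I}\hat y_ib_i-x^{(0)}\in V_K .$$

We have $V_j=U_j+\mathrm{range}\,S_j$. Since $S_j$ is symmetric positive semidefinite, $PS_j$ and $PS_jP$ have the same range for $P=P_{U_j^\perp}$. Hence $V_j=U_j+S_j(U_j^\perp)$. Also, $r_0=0$ expresses $b_0$ through the other $b_i$ with $i\in I_0$. By induction,
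$$U_k=\mathrm{span}\{b_i:i\in I_k\setminus\{0\}\}+\sum_{0\le j<k}S_j(U_j^\perp). \tag{8}$$
Thus for $1\le k\le K+1$ there are numbers $a_{ik}$, with $a_{0k}=0$, and vectors $\zeta_{jk}\perp U_j$ such that
$$r_k+\sum_{i\in I_{k-1}}a_{ik}b_i+\sum_{0\le j\le k-2}S_j\zeta_{jk}=0. \tag{9}$$

*Step 3: the family.* Let $t=(t_0,\dots,t_{K+1})$, $\mu=t_0$, $p_0=1$ and $p_k=t_1\cdots t_k$. Define
$$x(t)=\sum_{k=0}^{K+1}t_k(\xi_k+\zeta_k)+\sum_{k=2}^{K+1}\sum_{j=0}^{k-2}t_{j+1}\cdots t_k\,\zeta_{jk},$$
$$y_i(t)=p_l\hat y_i+\sum_{k=l+1}^{K+1}p_ka_{ik}+\mu a_i\quad(i\in J_l),\qquad y_i(t)=\mu\hat y_i\quad(i\notin I).$$
Here $a_0=0$ and $\zeta_{K+1}=0$. The other numbers $a_i$ and vectors $\zeta_k\perp U_k$ are chosen below.

Put $t_k=\rho_k\mu^{e_k}$, with $\rho_0=1$ and $1\le\rho_k\le2$. The following estimates are uniform in $\rho$. A vector orthogonal to $U_j$ is annihilated by $b_i^T$ for $i\in I_j$, and by $Q_i$ for $i\in I_{j-1}$. Hence, for $i\in J_l$,
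$$b_i^Tx(t)=t_lb_i^T\xi_l+o(\mu^{e_l}),$$
$$Q_ix(t)=t_{l+1}Q_i\xi_{l+1}+\sum_{k\ge l+2}\frac{p_k}{p_l}Q_i\zeta_{lk}+t_lQ_i(\xi_l+\zeta_l)+o(\mu^{e_l}).$$
Since $p_l\asymp\mu^{1-e_l}$, it follows that
$$y_ig_i=p_l\hat y_i\big(t_lb_i^T\xi_l+\tfrac12t_{l+1}^2\xi_{l+1}^TQ_i\xi_{l+1}\big)+o(\mu).$$
For $i\notin I$ we have $y_ig_i=-\mu\omega_i+o(\mu)$.

In $L$, the terms that are constant multiples of some $p_k$ cancel, by $r_0=0$ and (9). What remains is
$$L=\sum_{l=0}^K\Big(p_lt_lS_l(\xi_l+\zeta_l)+p_{l+1}t_{l+1}\sum_{i\in J_l}a_{i,l+1}Q_i\xi_{l+1}\Big)+\mu\sum_{i\in I}a_ib_i+\mu\sum_{i\notin I}\hat y_ib_i+o(\mu).$$
Each $p_lt_l/\mu$ is a monomial in $\rho$. Therefore $H/\mu=R(\rho)+o(1)$ for a polynomial mapping $R$.

At $\rho=(1,\dots,1)$, the second block of $R$ vanishes by (7). The first block equals
$$\Big[r_\infty+\sum_lS_l\xi_l+\sum_l\sum_{i\in J_l}a_{i,l+1}Q_i\xi_{l+1}\Big]+\sum_lS_l\zeta_l+\sum_{i\in I}a_ib_i .$$
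The bracket lies in $V_K=U_{K+1}$ and does not involve $\zeta_l$ or $a_i$. By (8), we can choose these so that the first block vanishes as well.

All $y_i(t)$ are positive for small $\mu$. Hence there are $\delta,\bar\mu\in(0,1)$ such that $(x(t),y(t),\mu)$ lies in $\mathcal N(\beta)$, with $\|H\|<\beta\mu$, whenever $\mu\le\bar\mu$ and $1\le\rho_k\le1+\delta$ for all $k$.

*Step 4: the polygon.* Start from $t_k=\mu^{e_k}$ and let $\mu'=\mu/(1+\delta)$. Decrease $t_0,t_1,\dots,t_{K+1}$ to the values $(\mu')^{e_k}$, one at a time and in this order. All $\rho_k$ stay in $[1,1+\delta]$. The family is affine in each $t_k$, so this takes $K+2$ segments.

It remains to reach the family. Follow the path by finitely many chords down to $\bar\mu$. By Lemma 1(i), the set of $w\in X^0\times R^m_{++}$ with $\|H(w,\bar\mu)\|<\beta\bar\mu$ is open and connected. A finite polygon in this set joins $w(\bar\mu)$ to the point of the family with $t_k=\bar\mu^{e_k}$. ∎

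**Remark 3** Chords of the path would not prove Theorem 2. Minimize $s_1$ subject to $s_2^2-s_1\le0$, $s_3^2-s_2\le0$ and $-s_3\le0$. Steps 1 and 2 give $y_2\asymp\mu^{1/2}$ and $s_3\asymp\mu^{1/4}$. The last component of $L$ is $2y_2s_3-y_3$. At the midpoint of the chord from $\mu$ to $(1-\theta)\mu$, it differs from the mean of its endpoint values by $\frac12|\Delta y_2\Delta s_3|$. By Lemma 1(iii), this is of order $\theta^2\mu^{3/4}$. So the chord stays in the cone only if $\theta=O(\mu^{1/8})$.

## 4 Worst-case examples

Each example has a quantity $\eta$ that must sweep an interval, while a single affine subspace can account for only a small part of that interval.

**Lemma 3** *Fix positive constants $\gamma,b,C,\bar\mu$ and a continuous function $\eta$ of $w$. Let $\Gamma$ be a continuous curve with $\mu>0$, leading from $\mu=1$ to $\mu\le\epsilon$ and contained in a union of $N$ affine subspaces. Suppose that the following hold on the part of $\Gamma$ with $\mu\le\bar\mu$.*

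(a) $\mu^\gamma/C\le\eta\le C\mu^\gamma$.

(b) *For each of the subspaces there is a polynomial $P$ of degree at most $d+1$, with some coefficient of modulus at least $1/C$, such that $|P(\eta)|\le C\mu^b$ at the points lying in that subspace.*

*Then $N\ge c\,\epsilon^{\gamma-b/(d+1)}$ for small $\epsilon$. The constant $c>0$ and the threshold for $\epsilon$ depend only on $\gamma,b,C,\bar\mu,d$.*

**Proof.** We may assume $C\ge1$. Define $A$ by $A^\gamma=C(C+1)$. After its last visit to the level $\mu=A\epsilon$, the curve stays below that level. By (a), on this part of the curve $\eta$ takes every value in $[C\epsilon^\gamma,(C+1)\epsilon^\gamma]\subset[0,1]$. By (b), this interval is covered by $N$ sets of the form
$$E=\{\eta\in[0,1]:|P(\eta)|\le C(A\epsilon)^b\}.$$
If $E$ has measure $\ell>0$, it contains $d+2$ points at mutual distances at least $\ell/(d+2)$. Lagrange interpolation at these points shows that all coefficients of $P$ are $O(\epsilon^b\ell^{-d-1})$. Hence $\ell=O(\epsilon^{b/(d+1)})$. The covered interval has length $\epsilon^\gamma$, which gives the bound. ∎

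Below, $\kappa_j=27+j$ for $1\le j\le d+1$.

**Example 4.1** Let $x=(u,z)\in R^2$ and
$$F(u,z)=(u^3,\ z-u^2)^T,\qquad g_1=-u .$$
The symmetric part of $F'$ is $\begin{pmatrix}3u^2&-u\\-u&1\end{pmatrix}$, which is positive semidefinite. So $F$ is monotone on $R^2$.

**Example 4.2** Let $k\ge2$ and $x=(s_1,\dots,s_k,v,z_1,\dots,z_{d+1})$. Define
$$F_{s_1}=1,\quad F_{s_i}=0\ \ (1<i<k),\quad F_{s_k}=-v,\quad F_v=s_k,\quad F_{z_j}=\kappa_jz_j .$$
The constraints are
$$s_{i+1}^2-s_i\le0\ \ (1\le i<k),\qquad \tfrac12\|z\|^2-v\le0,\qquad -\sum_jz_j\le0,$$
with multipliers $y_1,\dots,y_{k-1}$, $\eta$ and $\lambda$. The mapping $F$ is affine. Its matrix is the sum of a skew-symmetric matrix and a nonnegative diagonal matrix, so $F$ is monotone.

**Example 4.3** Let $r\ge2$ be even, $x=(s,z_1,\dots,z_{d+1})$ and $F=\nabla f$, where
$$f=s^r+\tfrac12\sum_j(\kappa_j+2s+s^2)z_j^2 .$$
The constraints are $-s\le0$, $s-1\le0$ and $-\sum_jz_j\le0$, with multipliers $y_1,y_2,\lambda$. The Hessian of the $j$th term in $(s,z_j)$ has nonnegative diagonal and determinant $z_j^2(\kappa_j-1-3(1+s)^2)$. So $f$ is convex on $D=\{|s|<2\}$.

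All three problems are strictly feasible and have the solution $x=0$. They therefore satisfy Assumption 1.

**Theorem 3** *For every $w^{(0)}\in X^0\times R^m_{++}$ and every $0<\beta<\min_i\omega_i$, the following hold as $\epsilon\to0$.*

(i) *In Example 4.1, $N_1(\epsilon)=\Theta(\epsilon^{-1/4})$.*

(ii) *In Example 4.2, $N_d(\epsilon)=\Omega\big(\epsilon^{-1/(2d+2)+2^{1-k}}\big)$.*

(iii) *In Example 4.3, $N_d(\epsilon)=\Omega\big(\epsilon^{-1/(2d+2)+1/r}\big)$.*

*Consequently, for every $d\ge1$, each of the first three classes in Table 1 has exponent exactly $1/(2d+2)$.*

**Proof.** All estimates below hold uniformly over the points of $\mathcal N(\beta)$ with small $\mu$. We use (2) and $L=O(\mu)$ repeatedly. Since $0\in X$, convexity gives $x^T\nabla g_i(x)\ge g_i(x)$, and so
$$x^TF(x)\le x^TL-y^Tg(x)=O(\mu). \tag{10}$$

(i) We have $u^3-y=O(\mu)$ and $uy\asymp\mu$, with $u$ bounded. Hence $u^4=O(\mu)$ and $y=O(\mu^{3/4})$, which gives $u\asymp\mu^{1/4}$. Moreover, $z-u^2=O(\mu)$.

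On any line in $(w,\mu)$-space, either $u=u_0$ is constant or $z=h_0+h_1u$ for constants $h_0,h_1$. Take $P(u)=u-u_0$ in the first case and $P(u)=u^2-h_1u-h_0$ in the second. Lemma 3 applies with $\eta=u$, $\gamma=1/4$ and $b=d=1$, and gives the lower bound. Theorem 1 gives the upper bound.

(ii) The components of $L$ are
$$1-y_1,\quad 2y_{i-1}s_i-y_i\ \ (1<i<k),\quad 2y_{k-1}s_k-v,\quad s_k-\eta,\quad (\kappa_j+\eta)z_j-\lambda .$$
Here $x^TF=s_1+\sum_j\kappa_jz_j^2$ and $s_1>0$. So (10) gives $s_1=O(\mu)$ and $z=O(\mu^{1/2})$. The constraints then give $s_i=O(\mu^{2^{1-i}})$.

Put $\gamma=2^{1-k}$. Reading the components of $L$ in order, we obtain
$$y_i=O(\mu^{1-2^{1-i}}),\qquad v=O(\mu^{1-\gamma}),\qquad \eta=O(\mu^\gamma).$$
By (2), both $\eta v$ and $\lambda\sum_jz_j$ are at least a positive multiple of $\mu$. Thus
$$\eta\asymp\mu^\gamma,\qquad \lambda\ge c\mu^{1/2},\qquad (\kappa_j+\eta)z_j-\lambda=O(\mu). \tag{11}$$

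Consider an affine subspace of dimension at most $d$. The vectors $(\lambda,z_1,\dots,z_{d+1})\in R^{d+2}$ of its points span a linear space of dimension at most $d+1$. Hence there is a unit vector $h$ with $h_0\lambda+\sum_jh_jz_j=0$ on the subspace. Dividing by $\lambda$ and using (11), we find that
$$P(\eta):=\Big(h_0+\sum_{j=1}^{d+1}\frac{h_j}{\kappa_j+\eta}\Big)\prod_{j=1}^{d+1}(\kappa_j+\eta)=O(\mu^{1/2})$$
at the points of the cone in this subspace, with a constant independent of $h$.

The polynomial $P$ has degree at most $d+1$. Since the $\kappa_j$ are distinct, the linear map $h\mapsto P$ is injective. So the largest modulus of a coefficient of $P$ is bounded away from zero, uniformly over unit vectors $h$. Lemma 3 applies with $b=1/2$.

(iii) Convexity and (10) give $f(x)\le x^TF(x)=O(\mu)$. Hence $s=O(\mu^{1/r})$ and $z=O(\mu^{1/2})$. By (2), $y_2=O(\mu)$ and $\lambda\ge c\mu^{1/2}$. The first component of $L$ is
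$$rs^{r-1}+(1+s)\|z\|^2-y_1+y_2 ,$$
so $y_1=O(\mu^{1-1/r})$. Since $y_1s\asymp\mu$, we get $s\asymp\mu^{1/r}$. Therefore (11) holds with $\eta=2s+s^2$ and $\gamma=1/r$, and the argument of (ii) applies unchanged.

The last assertion follows from Theorem 1, because $k$ and $r$ can be arbitrarily large. ∎

**Remark 4** Algorithm 2.1 of [5] tests only the endpoints of its steps. The bound in (ii), with $d=1$, nevertheless applies to it as long as its iterates are interior points.

To see this, parametrize a step taken at level $\mu$ by $\tau\in[0,1]$. The step lowers $\mu$ by at most $\alpha\mu$, where $\alpha<1$ is fixed, and the Newton equation gives $dH/d\tau=O(\mu)$ at $\tau=0$. By (1) and Lemma 1(ii), $L$ is $O(\mu)$ at both endpoints and $dL/d\tau=O(\mu)$ at $\tau=0$. In Example 4.2, $L$ is quadratic in $\tau$, so $L=O(\mu)$ on the whole segment. The bounds on $\eta$ and $\lambda$ extend from the endpoints by linearity. Thus (11) holds along the polygon through the iterates, and the rest of the proof uses nothing else.

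## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM Journal on Applied Algebra and Geometry, 2 (2018), 140-178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than Simplex, Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science, 2022.

[3] S. Basu and A. Mohammad-Nezhad, On the central path of semidefinite optimization: degree and worst-case convergence rate, SIAM Journal on Applied Algebra and Geometry, 6 (2022), 299-318.

[4] J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, Journal of Mathematical Analysis and Applications, 83 (1981), 495-530.

[5] X. Fan and Q. Yan, An interior point algorithm for variational inequality problems, International Journal of Contemporary Mathematical Sciences, 5 (2010), 2595-2604.

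[6] M. Halická, E. de Klerk and C. Roos, On the convergence of the central path in semidefinite optimization, SIAM Journal on Optimization, 12 (2002), 1090-1099.

[7] Z. Lin and Y. Li, Homotopy method for solving variational inequalities, Journal of Optimization Theory and Applications, 100 (1999), 207-218.

[8] H. Liu and P. Grigas, New methods for parametric optimization via differential equations, arXiv:2306.08812, 2023.

[9] S. Łojasiewicz, Ensembles semi-analytiques, Institut des Hautes Études Scientifiques, 1965.

[10] J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, arXiv:1205.0079, 2012.

[11] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal, 29 (1962), 341-346.

[12] R. D. C. Monteiro and S. J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, Computational Optimization and Applications, 3 (1994), 131-155.

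[13] D. Ralph and S. J. Wright, Superlinear convergence of an interior-point method despite dependent constraints, Mathematics of Operations Research, 25 (2000), 179-194.

[14] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Transactions of the American Mathematical Society, 149 (1970), 75-88.

[15] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM Journal on Optimization, 10 (2000), 1228-1248.

[16] T. Wang and J.-S. Pang, Global error bounds for convex quadratic inequality systems, Optimization, 31 (1994), 1-12.
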